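# Probability of default estimation with double smoothing: sharp normal approximation and minimax rates for short horizons and rare defaults

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly smoothed Beran estimator of the probability of default is studied without fixing the horizon or the size of the default rate. Under conditionally independent censoring and boundedness and non-degeneracy conditions, its normal approximation error is $O(N^{-1/2})$, also after studentization, where $N$ is the order of the local number of defaults. Asymptotic normality holds if and only if $N\to\infty$, and the rate is exact when defaults are locally rare. The true bias and variance are expanded, and a published variance formula is corrected. For Hölder hazards of orders at most two, suitable bandwidths attain the minimax rate, and below a critical horizon Beran's estimator without time smoothing does not.

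*MSC:* 62G05, 62G20, 62N02, 62E17, 62P20.

*Keywords:* Berry–Esseen bound, censored data, kernel method, minimax risk, probability of default.

## 1. Introduction

A lender needs the probability that a credit with scoring $x$, still performing at time $t$, will default within the next $b$ time units. This is the probability of default (PD) at horizon $b$. When the horizon is short or defaults are rare, its estimate rests on few defaults, however large the portfolio. An approximation to the law of the estimator should take this into account.

Cao, Vilar and Devia (2009) estimated the PD through the conditional product-limit estimator of Beran (1981), and Peláez, Cao and Vilar (2021a) compared several estimators of this type. Peláez, Cao and Vilar (2021b), hereafter PCV, added a smoothing in time, based on the survival estimator of Peláez, Cao and Vilar (2022a). Later work gave bootstrap algorithms for bandwidths and confidence regions (Peláez, Cao and Vilar, 2022b) and an extension to cure models (Peláez et al., 2024).

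Related results exist for very short and for fixed horizons. As $b\to0$ the problem becomes one of conditional hazard estimation, for which see Van Keilegom and Veraverbeke (2001), the minimax theory of Comte, Gaïffas and Guilloux (2011) and the sequential bands of Musta and Patilea (2026). Without covariates or smoothing, Chang and Rao (1989) and Babu (1991) studied the accuracy of the normal approximation for product-limit statistics. None of these works treats the PD uniformly in the horizon.

The closest results are Theorems A.1 and A.2 of PCV, which give an asymptotic bias, an asymptotic variance and a normal limit. They concern a fixed horizon, a fixed distribution and a scalar scoring. The bandwidths $h$ (covariate) and $g$ (time) must satisfy $nh^3\to\infty$ and $nhg^2\to\infty$, and no rate of approximation is given. Moreover, $g/b\to0$ in that setting, whereas the best values of $g$ in their Table 1 lie between $0.8b$ and $2.8b$.

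Here those theorems are strengthened in three ways, for the same estimator with deterministic bandwidths.

1. A finite-sample Berry–Esseen bound is proved for a vector covariate, uniformly in the horizon and the default rate. It covers the studentized estimator and needs only the boundedness, non-degeneracy and independence conditions A.1–A.4 below. It yields a necessary and sufficient condition for asymptotic normality. When defaults are locally rare, no other normal law gives a better rate.
2. The actual mean and variance of the estimator are expanded. Under smoothness, with a scalar scoring, the constants are explicit. The limiting variance differs from the one printed in PCV, which can be negative.
3. For Hölder hazards of orders at most two, the minimax relative risk is found for all horizons from the reciprocal of the nominal total default intensity up to one. The estimator attains it, and below a critical horizon it needs the time smoothing to do so.

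Section 2 defines the estimator and summarizes the results, Section 3 illustrates them and Section 4 concludes. Assumptions and precise statements are in Appendix A, and proofs in Appendix B.

## 2. Nonparametric PD estimator with double smoothing

Let $V_i=(X_i,Z_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $V=(X,Z,\delta)$. Here $X\in\mathbb R^d$ is the covariate, $T$ the time to default, $C$ the censoring time, $Z=\min\{T,C\}$ and $\delta=1\{T\le C\}$. If $S(\cdot|x)$ is the conditional survival function of $T$, the target is

$$PD=PD(t|x)=1-\frac{S(t+b|x)}{S(t|x)}.$$

For a kernel $K$, put $k(z)=\prod_{j=1}^dK((x_j-z_j)/h)$ and $k_i=k(X_i)$. Beran's estimator and its smoothed version are

$$\widehat S_h(s|x)=\prod_{i:\,Z_i\le s,\ \delta_ik_i>0}\Big(1-\frac{k_i}{\sum_jk_j1\{Z_j\ge Z_i\}}\Big),\qquad \widetilde S_{h,g}(s|x)=\int\widehat S_h(s+gu|x)K(u)\,du .$$

The estimator of PCV is

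$$\widetilde{PD}=\widetilde{PD}_{h,g}=1-\frac{\widetilde S_{h,g}(t+b|x)}{\widetilde S_{h,g}(t|x)},$$

taken to be zero if the denominator vanishes. The value $g=0$ is allowed and gives the estimator smoothed only in the covariate.

### 2.1. The local number of defaults

The common factor $\widehat S_h(t-g|x)$ cancels in the ratio. Hence only the defaults in the window $J=(t-g,t+b+g]$ matter. Let $\rho$ be the scale of the default hazard on $J$, and write

$$\ell=b+2g,\qquad q=\rho\ell,\qquad M=nh^d,\qquad N=Mq .$$

Then $M$ is the order of the number of credits near $x$, and $N$ is the order of the number of those seen to default in $J$.

### 2.2. Asymptotic results

Under A.1–A.4, there are an explicit centre $p$ and an explicit standard deviation $\sigma$, of order $\rho b/\sqrt N$, such that

$$\sup_z\big|\Pr\{(\widetilde{PD}-p)/\sigma\le z\}-\Phi(z)\big|=O(N^{-1/2}).$$

The estimator is asymptotically normal exactly when $nh^d\rho(b+2g)\to\infty$. For fixed $b$, $\rho$ and $d=1$, this is just $nh\to\infty$.

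For a fixed smooth model, a fixed horizon and $d=1$, the bias and variance have the form found by PCV,

$$c_1h^2+c_2g^2\qquad\text{and}\qquad \frac{c_3}{nh}+c_4\frac{g}{nh}+c_5\frac hn,$$

with the constants of Corollary A.1. In particular $c_4<0$. The same effect of smoothing is classical for distribution functions (Azzalini, 1981).

For hazards with two bounded derivatives, $d=1$ and $(n\rho)^{-1}\le b\le1$, the minimax mean squared relative error has order

$$\min\{(n\rho b)^{-4/5},\,(n\rho)^{-2/3}\}.$$

The doubly smoothed estimator attains it. Without time smoothing the order is at best $(n\rho b)^{-4/5}$, which is worse when $b\ll(n\rho)^{-1/6}$.

## 3. Illustration in closed form

Take $d=1$. Let $m$ be the density of $X$, $c_K=\int K^2$, and $L(t|x)=\int_0^t\lambda(s|x)/\Pr(Z\ge s|X=x)\,ds$, where $\lambda$ is the hazard of $T$. The limiting variance obtained here is

$$c_3=\frac{c_K(1-PD)^2}{m(x)}\{L(t+b|x)-L(t|x)\}.\tag{1}$$

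Without censoring it reduces to the binomial expression $c_KPD(1-PD)/\{m(x)S(t|x)\}$.

The variance $s_0^2$ in Theorem A.2 of PCV simplifies to (1) with $3L(t|x)$ in place of $L(t|x)$. The difference comes from an extra factor 2 in their equation (26). In their Model 2 with the lightest censoring, $x=0.8$, $m=1$, $b=0.7$, and the default and censoring rates are $0.784$ and $0.2$. At $t=1$, formula (1) gives $0.705\,c_K$ and the printed formula gives $-0.186\,c_K$.

The gain from time smoothing can also be computed. Let $U,U'$ be independent with density $K$. The function $w$ of Appendix A satisfies $\int w^2=E(b-g|U-U'|)_+$, the mean overlap of two shifted intervals of length $b$. By (4) below, as $h,g\to0$, time smoothing multiplies $\sigma^2$ by

$$E\big(1-(g/b)|U-U'|\big)_++o(1).$$

For the uniform kernel this factor is $5/12$ at $g=b$ and $11/48$ at $g=2b$. Thus the gain is of first order when $g$ is comparable to $b$.

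## 4. Conclusions

Under the stated conditions, the local number of defaults $N$ governs the relative precision of the doubly smoothed estimator and decides whether it is asymptotically normal. Over the Hölder classes considered, time smoothing does not improve the rate at long horizons, and Beran's estimator needs it below the critical horizon.

The results are pointwise in $(t,x)$, and the constants in the inequalities are not evaluated. The optimal bandwidths depend on $\rho$ and on the smoothness. A data-driven choice is not analysed here.

## A. Asymptotic results of the doubly smoothed Beran's estimator

Let $P$ be the law of $V$ and $P_n$ the empirical measure. Put

$$\tau=t+b+g,\qquad\omega=b/\ell,\qquad\mathcal X_h=x+[-h,h]^d,\qquad\delta_J=\delta1\{Z\in J\}.$$

For $U$ with density $K$, let $\xi=t+gU$ and

$$G(s)=\Pr(\xi\ge s),\qquad w(s)=\Pr(\xi<s\le\xi+b).$$

The following assumptions involve a constant $\gamma\in(0,1)$.

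**A.1.** $K$ is a bounded symmetric density supported in $[-1,1]$, and $0<h\le1$, $g\ge0$, $b>0$.

**A.2.** $Ek(X)\ge\gamma h^d$ and $\Pr(X\in\mathcal X_h)\le h^d/\gamma$.

**A.3.** Given $X=z\in\mathcal X_h$, the variables $T$ and $C$ are independent, $T$ has a hazard $\lambda(\cdot|z)$ (zero at negative times), and $\Pr(Z>\tau|X=z)\ge\gamma$.

**A.4.** For $z\in\mathcal X_h$, $\lambda(\cdot|z)\le\rho$ on $J$ and $\int w(s)\lambda(s|z)\,ds\ge\gamma\rho b$. Also $q\le1/\gamma$ and $\rho g\le\epsilon_0$, where $\epsilon_0=\epsilon_0(\gamma,K,d)>0$ is fixed in Lemma B.1.

No continuity is required, and the censoring law may have atoms. The assumptions of PCV imply A.1–A.4 for large $n$, provided $PD>0$ and both $x$ and $[t,t+b]$ are interior to their ranges.

Unless otherwise stated, $c>0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma$, $K$ and $d$. All other quantities, including $P$, may vary with $n$.

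For a measure $\mu$ on the sample space and $s\in J$, define

$$y_\mu(s)=h^{-d}\!\int k\,1\{Z\ge s\}\,d\mu,\qquad Q_\mu(\cdot)=h^{-d}\!\int k\,\delta_J1\{Z\in\cdot\}\,d\mu,\qquad d\Lambda_\mu=\frac{dQ_\mu}{y_\mu},$$

$$S_\mu(s)=1-F_\mu(s)=\prod_{(t-g,s]}(1-d\Lambda_\mu),\qquad D_\mu=E_US_\mu(\xi)=1-\int_JG\,dF_\mu,$$

$$\Theta(\mu)=1-\frac{E_US_\mu(\xi+b)}{D_\mu}=\frac1{D_\mu}\int_Jw\,dF_\mu .$$

With $W_\mu=w+\Theta(\mu)G$, define also

$$\psi_\mu(s)=\frac1{D_\mu}\Big\{S_\mu(s-)W_\mu(s)-\int_{[s,\tau]}W_\mu\,dF_\mu\Big\},\qquad\phi_\mu=\frac{\psi_\mu}{y_\mu},$$

$$\zeta_\mu(V)=\delta_J\phi_\mu(Z)-\int_J1\{s\le Z\}\phi_\mu(s)\,d\Lambda_\mu(s),\qquad\sigma^2(\mu)=\frac1{nh^{2d}}\int k^2\zeta_\mu^2\,d\mu .$$

Almost surely, $\widetilde{PD}=\Theta(P_n)$ whenever $y_{P_n}(\tau+)>0$. Set $p=\Theta(P)$, $\sigma=\sigma(P)$ and $\widehat\sigma=\sigma(P_n)$. Ratios involving an undefined or zero $\widehat\sigma$ may be given any value. The subscript $P$ is omitted from now on. Note that $d\Lambda=\lambda_h\,ds$, where

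$$\lambda_h(s)=\frac{E[k(X)1\{Z\ge s\}\lambda(s|X)]}{E[k(X)1\{Z\ge s\}]}.$$

**Theorem A.1.** *Assume A.1–A.4 and $M\ge1$. Then $\sigma\asymp\rho b/\sqrt N$ and*

$$|E\widetilde{PD}-p|\lesssim\frac{\rho b}M+e^{-cM},\qquad|\operatorname{Var}\widetilde{PD}-\sigma^2|\lesssim\frac{\sigma^2}M+e^{-cM},$$

$$E\Big(\widetilde{PD}-p-\frac1M\sum_{i=1}^nk_i\zeta(V_i)\Big)^2\lesssim\frac{\sigma^2}M+e^{-cM}.$$

**Theorem A.2.** *Assume A.1–A.4.*

*(a) The bound*

$$\sup_z\big|\Pr\{(\widetilde{PD}-p)/\sigma\le z\}-\Phi(z)\big|\lesssim N^{-1/2}$$

*holds, and it remains true with $\widehat\sigma$ in place of $\sigma$.*

*(b) Let $\Delta_n$ be the infimum of the Kolmogorov distances between the law of $\widetilde{PD}$ and the non-degenerate normal laws. Then $\Delta_n\ge\frac12e^{-N/\gamma^2}$. There is $q_0=q_0(\gamma,K,d)>0$ such that $q\le q_0$ implies $\Delta_n\asymp\min\{1,N^{-1/2}\}$.*

*(c) Along any sequence with a common $\gamma$, some deterministic centring and scaling of $\widetilde{PD}$ converges in law to the standard normal if and only if $N\to\infty$.*

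Explicit constants require smoothness.

**A.5.** The law $P$ is fixed and $d=1$. For $z$ near $x$, $X$ has a bounded density $m(z)$, and $T$ and $C$ are independent given $X=z$, with $T$ having a hazard. The functions $\lambda(s|z)$ and $r(s,z)=m(z)\Pr(Z\ge s|X=z)$ are positive and twice continuously differentiable near $[t,t+b_0]\times\{x\}$, for some $t,b_0>0$.

Primes denote derivatives in $s$ and dots derivatives in $z$, all evaluated at $z=x$. Let $\mathbb K$ be the distribution function of $K$, and put

$$d_K=\int u^2K(u)\,du,\qquad d_{K^2}=\int u^2K^2(u)\,du,\qquad e_K=\int\mathbb K(1-\mathbb K),$$

$$v=\frac\lambda r,\qquad\bar v(s)=\int_t^sv,\qquad B=\frac{\ddot\lambda}2+\frac{\dot\lambda\dot r}r,\qquad v_1=\frac{\frac12d_{K^2}\,\partial_z^2(r\lambda)-c_Kd_K\lambda\ddot r}{r^2}.$$

Define

$$c_1=d_K(1-PD)\int_t^{t+b}B,\qquad c_2=\frac{d_K}2(1-PD)\big[\lambda'-\lambda^2\big]_t^{t+b},$$

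$$c_3=c_K(1-PD)^2\,\bar v(t+b),\qquad c_4=-c_Ke_K(1-PD)^2\{v(t)+v(t+b)\},\tag{2}$$

$$c_5=(1-PD)^2\int_t^{t+b}\Big[v_1(s)-2B(s)\big\{c_Kd_K\,\bar v(t+b)+(d_{K^2}-c_Kd_K)\,\bar v(s)\big\}\Big]ds .$$

**Corollary A.1.** *Assume A.1 and A.5, and let $h,g\to0$. Uniformly in $0<b\le b_0$,*

$$p-PD=c_1h^2+c_2g^2+o\{b(h^2+g^2)\},\tag{3}$$

$$\sigma^2=\frac{c_K(1-PD)^2}{nh}\int w^2v\;\{1+o(1)\}.\tag{4}$$

*If $b$ is fixed and $nh\to\infty$, then*

$$E\widetilde{PD}-PD=c_1h^2+c_2g^2+o(h^2+g^2)+O\{(nh)^{-1}\},$$

$$nh\operatorname{Var}\widetilde{PD}=c_3+c_4g+c_5h^2+o(h^2)+O\{g^2+(nh)^{-1}\}.$$

*Here the remainders may depend on $P$. If moreover $n^{1/5}h\to C_h\in[0,\infty)$ and $n^{1/5}g\to C_g\in[0,\infty)$, then $\sqrt{nh}(\widetilde{PD}-PD)$ converges in law to the normal with mean $C_h^{5/2}c_1+C_h^{1/2}C_g^2c_2$ and variance $c_3$.*

For the minimax result, fix $t>0$, $0<\alpha,\beta\le2$ and $L_0\ge2^d$. For $a\le1$, call a function *$a$-smooth* if it is $a$-Hölder with constant $L_0$. For $1<a\le2$, call it $a$-smooth if its gradient is bounded by $L_0$ and is $(a-1)$-Hölder with constant $L_0$.

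For $0<\rho\le1$, let $\mathcal P_\rho$ consist of the models satisfying the following on $[0,t+2]\times\mathcal X_1$:

- $T$ and $C$ are conditionally independent, and $\rho/4\le\lambda\le\rho$;
- $\lambda(s|z)/\rho$ is $\alpha$-smooth in $s$ and $\beta$-smooth in $z$;
- $X$ has a density $m\le L_0$, and $m(z)\Pr(C\ge s|X=z)$ is at least $1/L_0$ and $L_0$-Lipschitz in $z$.

For an estimator $\widehat\theta$, let $\mathcal R(\widehat\theta)=\sup_{\mathcal P_\rho}E(\widehat\theta/PD-1)^2$. Put

$$b_*=(n\rho)^{-\beta/(2\alpha\beta+\beta+\alpha d)},\qquad\epsilon=\{n\rho\max(b,b_*)\}^{-\beta/(2\beta+d)}.$$

**Theorem A.3.** *Assume A.1, $n\rho\ge n_0$ and $(n\rho)^{-1}\le b\le1$. Here $n_0$ and the implied constants depend only on $t,K,d,\alpha,\beta,L_0$.*

*(a) $\inf_{\widehat\theta}\mathcal R(\widehat\theta)\asymp\epsilon^2$. This order is attained by $\widetilde{PD}_{h,g}$ with $h=\epsilon^{1/\beta}$ and $g=b_*1\{b<b_*\}$.*

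*(b) $\inf_{0<h\le1}\mathcal R(\widetilde{PD}_{h,0})\gtrsim(n\rho b)^{-2\beta/(2\beta+d)}$. Hence, for $b<b_*$, omitting the time smoothing costs a factor of order at least $(b_*/b)^{2\beta/(2\beta+d)}$.*

**Remark 1.** For $b\le1$ and small $g$, the interval $\widetilde{PD}\pm\Phi^{-1}(1-a/2)\,\widehat\sigma$ covers $PD$ with probability $1-a+O\{N^{-1/2}+\sqrt N(h^\beta+g^\alpha)\}$, uniformly over $\mathcal P_\rho$. This follows from Theorem A.2(a), (14) and (17).

## B. Proofs

The estimator is treated as a smooth functional of $P_n$. Its derivatives are measured in two seminorms, one counting nearby credits and the other also counting their defaults. This is what makes the bounds uniform in $b$ and $\rho$. Write $\partial^j\Psi(\mu)[\nu_1,\dots,\nu_j]$ for directional derivatives of a functional $\Psi$.

The function $w$ vanishes outside $J$, has integral $b$, and satisfies $0\le w\lesssim\omega$. Note that $\omega q=\rho b$. Assumptions A.2–A.4 give

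$$y\asymp1,\quad y(\tau+)\ge\gamma^2,\quad\lambda_h\le\rho,\quad\int w\lambda_h\asymp\rho b,\quad\Pr(X\in\mathcal X_h,\,\delta_J=1)\le h^dq/\gamma.\tag{5}$$

Consequently $S$, $D$ and $1-p$ lie in $[e^{-q},1]$, and $p\lesssim\rho b$.

**Lemma B.1.** *One has*

$$|\psi-(1-p)w|\lesssim\rho\min(b,g)\ \text{ on }J,\qquad\psi=1-p\ \text{ on }(t+g,t+b-g],\tag{6}$$

$$|\zeta|\lesssim\omega(\delta_J+q),\qquad\sigma\asymp\rho b/\sqrt N,\tag{7}$$

$$\partial\Theta(P)[\nu]=h^{-d}\!\int k\zeta\,d\nu,\qquad E(k\zeta)=0.\tag{8}$$

*Proof.* Since $\int w\,dF=pD$, the definition of $\psi$ gives $\psi=Sw/D+O(p)$. Both $S/D$ and $1-p$ are $1+O(q)$. Hence $|\psi-(1-p)w|\lesssim\rho b$.

By Fubini's theorem,

$$D\psi(s)=E_U[S(\xi+b)1\{\xi+b\ge s\}]-(1-p)E_U[S(\xi)1\{\xi\ge s\}].$$

Here $S(\xi)=D+O(\rho g)$ and $S(\xi+b)=(1-p)D+O(\rho g)$. This gives the bound $O(\rho g)$, and the identity in (6) follows from the same display. In particular $|\psi|\lesssim\omega$. With (5), this gives the bound on $\zeta$ and $\sigma^2\lesssim\omega^2q/M=(\rho b)^2/N$.

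For the lower bound, let $A(s)=\int_{t-g}^s\phi\lambda_h$. Gronwall's inequality gives $\sup_J|A|\le e^q\int_J|\phi-A|\lambda_h$. Therefore

$$h^{-d}E(k\delta_J|\zeta|)=\int_J|\phi-A|\,y\lambda_h\gtrsim\int_J|\phi|\lambda_h\gtrsim\int_J\psi\lambda_h .$$

By (6) and $\ell\min(b,g)\le3bg$, the last integral is $(1-p)\int w\lambda_h+O(\rho g\cdot\rho b)$. Fix $\epsilon_0$ small enough for this to be $\gtrsim\rho b$. The Cauchy–Schwarz inequality and (5) then give $h^{-d}E(k\zeta)^2\gtrsim(\rho b)^2/q$, which proves (7).

For (8), the derivative of $\Lambda$ in the direction $\nu$ is $d\Lambda^\nu=(dQ_\nu-y_\nu\,d\Lambda)/y$. As $\Lambda$ is continuous, that of $F$ is $F^\nu(s)=S(s)\Lambda^\nu((t-g,s])$. The quotient rule and Fubini's theorem give

$$\partial\Theta(P)[\nu]=D^{-1}\!\int W\,dF^\nu=\int\psi\,d\Lambda^\nu=h^{-d}\!\int k\zeta\,d\nu .$$

Finally, $\Lambda^\nu=0$ when $\nu=P$. ∎

Introduce the seminorms

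$$\|\nu\|_0=h^{-d}\!\int k\,d|\nu|,\qquad\|\nu\|_1=h^{-d}\!\int k\,(1+\delta_J/q)\,d|\nu|.$$

By (5), $\|P\|_1\le C_0$ for a constant $C_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals 1 on $[1/2,\infty)$. For probability measures $\mu$, put

$$\chi_i(\mu)=\chi\big(y_\mu(\tau+)/\gamma^2\big)\,\chi\big(C_0/\|\mu\|_i\big)\quad(i=0,1),\qquad\Sigma(\mu)=\sigma^2(\mu)/\sigma^2,$$

$$\Psi_1=\chi_0\Theta,\qquad\Psi_2=\chi_1\,\frac{\Theta-p}\sigma\,\frac{\chi(\Sigma)}{\sqrt\Sigma},\qquad\Psi_3=\chi_1\Sigma .$$

Each product is zero where a cutoff vanishes. All cutoffs equal 1 near $P$.

**Lemma B.2.** *For every probability measure $\mu$ and $1\le j\le3$,*

$$|\partial^j\Psi_1(\mu)[\nu_1,\dots,\nu_j]|\lesssim\rho b\Big\{\|\mu\|_1\prod_i\|\nu_i\|_0+\sum_i\|\nu_i\|_1\prod_{l\ne i}\|\nu_l\|_0\Big\},\tag{9}$$

$$N^{-1/2}|\partial^j\Psi_2(\mu)[\nu_1,\dots,\nu_j]|+|\partial^j\Psi_3(\mu)[\nu_1,\dots,\nu_j]|\lesssim\prod_i\|\nu_i\|_1.\tag{10}$$

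*In each argument, these derivatives are integrals of bounded functions.*

*Proof.* It suffices to consider $y_\mu(\tau+)\ge\gamma^2/4$ and $\|\mu\|_0\le4C_0$. Then $\Lambda_\mu(J)\lesssim1$, and every jump of $\Lambda_\mu$ is at most $1-\gamma^2/(16C_0)$. Hence $D_\mu\ge S_\mu(\tau)\gtrsim1$.

Let $\nu$ be a complex measure with $\|\nu\|_0\le\eta$, where $\eta$ is a small constant. Then $|y_{\mu+\nu}-y_\mu|\le\eta$, and $\Lambda_{\mu+\nu}-\Lambda_\mu$ has total variation $O(\eta)$. Use the Peano series of the product integral (Gill and Johansen, 1990):

$$S_\mu(s)=1+\sum_{j\ge1}(-1)^j\Lambda_\mu^{\otimes j}\{t-g<s_1<\dots<s_j\le s\}.$$

Its $j$th term is at most the $j$th power of the total variation divided by $j!$. It follows that $\sup|S_{\mu+\nu}-S_\mu|\lesssim\eta$, and so $|D_{\mu+\nu}|\gtrsim1$.

Thus $\Pi_\mu(s)=S_\mu(s-)/\{y_\mu(s)D_\mu\}$ is bounded, and holomorphic along finite-dimensional subspaces, on this ball. Cauchy's inequalities give $|\partial^j\Pi_\mu(s)[\nu_1,\dots,\nu_j]|\lesssim\prod_i\|\nu_i\|_0$. The same bound holds for $\chi_0$, since $y_\mu(\tau+)$ and $\|\mu\|_0$ are linear on positive measures.

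Now $\Psi_1(\mu)=\int w\,\chi_0\Pi_\mu\,dQ_\mu$, where $Q_\mu$ is linear in $\mu$ and $|Q_\nu|(J)\le q\|\nu\|_1$. Leibniz's rule and $w\lesssim\omega$ prove (9).

Suppose in addition that $\|\mu\|_1\le4C_0$ and $\|\nu\|_1\le\eta$. At $\mu+\nu$, the total variation of $\Lambda$ is $O(q)$, and the definitions give in turn

$$|\Theta|\lesssim\rho b,\qquad|W|+|\psi|\lesssim\omega,\qquad|\zeta|\lesssim\omega(\delta_J+q),\qquad|\sigma^2(\mu+\nu)|\lesssim\omega^2q/M\asymp\sigma^2 .$$

So $(\Theta-p)/(\rho b)$ and $\Sigma$ are bounded and holomorphic on this ball. Cauchy's inequalities, the chain rule and $\rho b/\sigma\asymp\sqrt N$ prove (10). The last assertion follows by differentiating the series term by term. ∎

The next lemma combines two known devices. One is the replacement of observations one at a time, as in Chassagneux, Szpruch and Tse (2022) and Jourdain and Tse (2020). The other is the control of Hoeffding's decomposition by second differences, as in van Zwet (1984).

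Let $\nu_i$ be the point mass at $V_i$ minus $P$. For $u\in[0,1]^n$, let $\mu_u=P+n^{-1}\sum_iu_i\nu_i$, which is a probability measure. For $\Psi$ a multiple of one of the three functionals, put

$$\Gamma_{ij}=\sup_u|\partial^2\Psi(\mu_u)[\nu_i,\nu_j]|,\qquad\Gamma_{122}=\sup_u|\partial^3\Psi(\mu_u)[\nu_1,\nu_2,\nu_2]|,$$

$$\kappa_0=\frac{E\Gamma_{11}}n,\qquad\kappa_1=\frac{\|E(\Gamma_{11}+\Gamma_{122}|V_1)\|_{L^2}}{n^{3/2}},\qquad\kappa_2=\frac{\|\Gamma_{12}\|_{L^2}}n .$$

When $n=1$, terms involving the index 2 are zero.

**Lemma B.3.** *Let $l_i=n^{-1}\partial\Psi(P)[\nu_i]$ and $\mathcal L=\sum_il_i$. Then*

$$\Psi(P_n)-\Psi(P)=\mathcal L+R_0+R_1+R_2,$$

*where $R_0$ is a constant with $|R_0|\le\kappa_0$, $\|R_1\|_{L^2}\le\kappa_1$ and $\|R_2\|_{L^2}\le\kappa_2$. The terms $\mathcal L$, $R_1$ and $R_2$ are centred, and $R_2$ is orthogonal to $\mathcal L+R_1$. If $\operatorname{Var}\mathcal L=1$, then*

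$$\sup_z|\Pr\{\Psi(P_n)-\Psi(P)\le z\}-\Phi(z)|\le6.1\sum_iE|l_i|^3+\kappa_0+2\kappa_1+2\kappa_2.\tag{11}$$

*Proof.* Change $u_1,\dots,u_n$ from 0 to 1 successively. At step $i$ the starting measure does not involve $V_i$, so the first-order Taylor term has mean zero. The remainder is at most $\Gamma_{ii}/n^2$. Hence $R_0=E\Psi(P_n)-\Psi(P)$ satisfies $|R_0|\le\kappa_0$.

Let $\mu^-=\mu_{(0,1,\dots,1)}$. Taylor's formula gives

$$|\Psi(P_n)-\Psi(\mu^-)-n^{-1}\partial\Psi(\mu^-)[\nu_1]|\le\Gamma_{11}/n^2.$$

Given $V_1$, apply the preceding replacement argument to $\partial\Psi(\cdot)[\nu_1]$. This yields

$$\big|E(\partial\Psi(\mu^-)[\nu_1]\,|\,V_1)-\partial\Psi(P)[\nu_1]\big|\le E(\Gamma_{122}|V_1)/n .$$

So $E(\Psi(P_n)|V_1)$ differs from a constant plus $l_1$ by at most $n^{-2}E(\Gamma_{11}+\Gamma_{122}|V_1)$. The linear part of Hoeffding's decomposition is therefore $\mathcal L+R_1$, where $R_1$ is a sum of independent centred terms and $\|R_1\|_{L^2}\le\kappa_1$.

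Let $R_2$ be the sum of the Hoeffding components $\Psi_I$ with $|I|\ge2$, and let $E_i$ denote integration over $V_i$. The orthogonal projection $(1-E_1)(1-E_2)$ annihilates $\Psi(\mu_u)$ when $u_1=0$ or $u_2=0$. The mixed difference of $\Psi(\mu_u)$ in $(u_1,u_2)$ is at most $\Gamma_{12}/n^2$. Hence

$$\sum_I|I|(|I|-1)E\Psi_I^2=n(n-1)\,\|(1-E_1)(1-E_2)\Psi(P_n)\|_{L^2}^2\le\kappa_2^2 .$$

This bounds both $ER_2^2$ and $\sum_iE(R_2-E_iR_2)^2$.

Theorem 2.1 of Chen and Shao (2007) implies the following. If $\mathcal L=\sum_il_i(V_i)$ has centred summands and variance 1, and $R^{(i)}$ does not depend on $V_i$, then

$$\sup_z|\Pr(\mathcal L+R\le z)-\Phi(z)|\le6.1\sum_iE|l_i|^3+E|\mathcal LR|+\sum_iE|l_i(R-R^{(i)})|.$$

Take $R=R_0+R_1+R_2$ and $R^{(i)}=E_iR$. The Cauchy–Schwarz inequality gives (11). ∎

**Proof of Theorem A.1.** Put $a_i=\|\nu_i\|_0$ and $\bar a_i=\|\nu_i\|_1$. Then

$$a_i\le\bar a_i,\qquad a_i\lesssim h^{-d},\qquad\bar a_i\lesssim h^{-d}/q=n/N,\qquad E\bar a_i\lesssim1.\tag{12}$$

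Also $\|\mu_u\|_1\le C_0+n^{-1}\sum_i\bar a_i$. Since $a_i/n\lesssim1/M\le1$, the terms of this sum whose indices occur among the directions in (9) are absorbed by the second part of (9). Thus $\|\mu_u\|_1$ may be replaced by a variable $Y$ that is independent of those observations, with $EY\lesssim1$ and $EY^2\lesssim1+1/N$.

For $\Psi=\Psi_1$ this gives

$$\Gamma_{11}\lesssim\rho b\,(Ya_1^2+a_1\bar a_1),\qquad\Gamma_{12}\lesssim\rho b\,(Ya_1a_2+\bar a_1a_2+a_1\bar a_2),$$

$$\Gamma_{122}\lesssim\rho b\,(Ya_1a_2^2+\bar a_1a_2^2+a_1a_2\bar a_2).$$

By (12) and $1+1/N\lesssim1/q$,

$$E(\Gamma_{11}+\Gamma_{122}|V_1)\lesssim\rho b\,h^{-d}\bar a_1,\qquad E\Gamma_{12}^2\lesssim(\rho b)^2h^{-2d}/q .$$

Using (7), it follows that

$$\kappa_0\lesssim\rho b/M\lesssim\sigma/\sqrt M,\qquad\kappa_1\lesssim\sigma/M,\qquad\kappa_2\lesssim\sigma/\sqrt M.\tag{13}$$

By (8), $\mathcal L=M^{-1}\sum_ik_i\zeta(V_i)$, which has variance $\sigma^2$. Lemma B.3 gives the three bounds for $\Psi_1(P_n)$. For the variance, use

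$$\operatorname{Var}\Psi_1(P_n)=E(\mathcal L+R_1)^2+ER_2^2=\sigma^2\{1+O(1/M)\}.$$

The quantities $y_{P_n}(\tau+)$ and $\|P_n\|_0$ are averages of variables whose size and variance are $O(h^{-d})$. By Bernstein's inequality, $\chi_0(P_n)=1$ outside an event of probability $O(e^{-cM})$. When $\chi_0(P_n)=1$, $\Psi_1(P_n)=\widetilde{PD}$. Both variables lie in $[0,1]$, so the bounds transfer to $\widetilde{PD}$. ∎

**Proof of Theorem A.2.** (a) Assume $N\ge1/\gamma$, since otherwise the bound is trivial. Then $M\ge1$. The functionals $\Psi_1/\sigma$ and $\Psi_2$ have the same linear terms $l_i=k_i\zeta(V_i)/(M\sigma)$. By (7), $|l_i|\lesssim N^{-1/2}$, and so $\sum_iE|l_i|^3\lesssim N^{-1/2}$. The first assertion follows from (11), (13), the bound $O(e^{-cM})$ above and $N\lesssim M$.

For $\Psi_2$, (10) and (12) give $\kappa_0+\kappa_2\lesssim N^{-1/2}$ and $\kappa_1\lesssim N^{-1}$. Hence (11) bounds its normal approximation error by $O(N^{-1/2})$.

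For $\Psi_3$, the three $\kappa$'s and $\operatorname{Var}\mathcal L$ are $O(1/N)$. Thus $E(\Psi_3(P_n)-1)^2\lesssim1/N$. The variances of $y_{P_n}(\tau+)$ and $\|P_n\|_1$ are also $O(1/N)$. Chebyshev's inequality yields

$$\Pr\{\chi_1(P_n)=1,\ y_{P_n}(\tau+)>0,\ \widehat\sigma^2\ge\sigma^2/2\}\ge1-O(1/N).\tag{14}$$

On this event $\Psi_2(P_n)=(\widetilde{PD}-p)/\widehat\sigma$, which proves (a).

(b) Let $\pi=\Pr(X\in\mathcal X_h,\delta_J=1)$, so that $\pi\le\min(h^dq/\gamma,1-\gamma)$. If no observation falls in this set, then $\widetilde{PD}=0$. Therefore

$$\Pr(\widetilde{PD}=0)\ge(1-\pi)^n\ge e^{-N/\gamma^2}.\tag{15}$$

The Kolmogorov distance to a continuous law is at least half of any atom. This proves the first claim, and also the second when $N$ is bounded.

Now let $N$ be large and $q$ small. By (6), $\zeta=\zeta_0+O(\omega q)$, where $\zeta_0=\delta_J(1-p)w(Z)/y(Z)\ge0$. By (5), $h^{-d}E(k\zeta_0)\gtrsim\omega q$, and Hölder's inequality gives $h^{-d}E(k\zeta_0)^3\gtrsim\omega^3q$. On the other hand, $h^{-d}E\,k^3|\zeta^3-\zeta_0^3|\lesssim\omega^3q^2$. For small $q$ it follows that $\sum_iEl_i^3\gtrsim N^{-1/2}$.

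Let $\mathcal Z$ be standard normal and $f(z)=(2z^3-3z)e^{-z^2/2}$. Direct integration shows that

$$Ef(\mathcal Z)=Ef'(\mathcal Z)=E\mathcal Zf'(\mathcal Z)=0,\qquad Ef'''(\mathcal Z)\ne0 .$$

Replace the $l_i$ one at a time by normal variables of the same variance, expanding $f$ to fourth order. The same replacement shows that the mean of $f'''$ at each intermediate sum is $Ef'''(\mathcal Z)+O(N^{-1/2})$. Since $\sum_iEl_i^4\lesssim1/N$,

$$Ef(\mathcal L)=\tfrac16Ef'''(\mathcal Z)\sum_iEl_i^3+O(1/N).$$

Put $T_n=(\widetilde{PD}-p)/\sigma$. By (13) and the bound $O(e^{-cM})$, $|Ef(T_n)-Ef(\mathcal L)|\lesssim M^{-1/2}=\sqrt{q/N}$. Hence $|Ef(T_n)|\gtrsim N^{-1/2}$ when $q\le q_0$ and $N$ exceeds a constant.

Suppose that the law of $\theta_1+\theta_2\mathcal Z$, with $\theta_2>0$, is at Kolmogorov distance $\eta\le N^{-1/2}$ from that of $T_n$. Evaluating the distribution functions at 0 and 1 and using (a) gives $|\theta_1|+|\theta_2-1|\lesssim N^{-1/2}$. By the choice of $f$, $Ef(\theta_1+\theta_2\mathcal Z)=O(1/N)$. Integration by parts gives

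$$|Ef(T_n)-Ef(\theta_1+\theta_2\mathcal Z)|\le\eta\int|f'| .$$

Thus $\eta\gtrsim N^{-1/2}$. The matching upper bound is (a).

(c) Sufficiency follows from (a). Convergence in law to $\Phi$ is uniform, so it forces $\Delta_n\to0$. By (b), $N\to\infty$. ∎

**Proof of Corollary A.1.** Assumption A.5 implies A.2–A.4 for small $h$ and $g$, with fixed $\gamma$ and $\rho$. Differentiating $\log E_US(s+gU)$ gives, under A.1–A.4 alone,

$$-\log(1-p)=\int_t^{t+b}\widetilde\lambda(s)\,ds,\qquad\widetilde\lambda(s)=\frac{E_U[S(s+gU)\lambda_h(s+gU)]}{E_US(s+gU)}.\tag{16}$$

Under A.5, Taylor expansion gives, uniformly in $s$,

$$\lambda_h=\lambda+d_KBh^2+o(h^2),\qquad\frac{S(s+gU)}{E_US(s+gU)}=1-gU\lambda(s|x)+o(g).$$

Hence $\widetilde\lambda=\lambda+d_KBh^2+\frac12d_K(\lambda''-2\lambda\lambda')g^2+o(h^2+g^2)$. Integration proves (3).

Put $y_2(s)=h^{-1}E[k^21\{Z\ge s\}]$ and $f_2(s)=h^{-1}E[k^21\{Z\ge s\}\lambda(s|X)]$. With $A$ as in Lemma B.1, the square of the integral in $\zeta$ is $2\int_J1\{s\le Z\}A\phi\lambda_h\,ds$. Expanding $\zeta^2$ therefore gives the exact formula

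$$nh\,\sigma^2=\int_J\psi^2\frac{f_2}{y^2}-2\int_J\phi A\,(f_2-\lambda_hy_2).$$

Taylor expansion in $z$ gives

$$f_2/y^2=c_Kv+v_1h^2+o(h^2),\qquad f_2-\lambda_hy_2=(d_{K^2}-c_Kd_K)\,rB\,h^2+o(h^2).$$

By (6) and $\min(b,g)\le3g\omega$,

$$nh\,\sigma^2=c_K(1-p)^2\int w^2v+O\{(g+h^2)\omega^2\ell\}.$$

Since $\int w^2\ge b^2/\ell=\omega^2\ell$, this proves (4).

Let $b$ be fixed. By (6), $\psi$ and $(1-p)w$ differ by $O(g)$, and only on a set of length at most $4g$. Replacing one by the other in the first integral costs $O(g^2)$. Writing $w^2=w-w(1-w)$,

$$\int w^2v=\bar v(t+b)-e_Kg\{v(t)+v(t+b)\}+O(g^2).$$

By (3),

$$(1-p)^2=(1-PD)^2\Big\{1-2d_Kh^2\int_t^{t+b}B\Big\}+O(g^2)+o(h^2).$$

Finally, $\phi A\to(1-PD)^2\bar v/r$ boundedly on $(t,t+b)$. Collecting terms gives $nh\,\sigma^2=c_3+c_4g+c_5h^2+O(g^2)+o(h^2)$. Theorems A.1 and A.2 complete the proof. ∎

**Proof of Theorem A.3.** For small $g$, the models in $\mathcal P_\rho$ satisfy A.2–A.4 with a common $\gamma$, and $PD\asymp\rho b$.

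*Upper bound in (a).* The difference $\lambda_h(s)-\lambda(s|x)$ is the mean of $\lambda(s|z)-\lambda(s|x)$ with weights proportional to $k(z)r(s,z)$. It is $O(\rho h^\beta)$. This is immediate for $\beta\le1$. For $\beta>1$, $r$ is Lipschitz in $z$, so the symmetry of $K$ makes the linear term $O(\rho h^2)$.

The weights in (16) are $1+O(g)$, and the same argument applies in time. Hence

$$|p-PD|\lesssim\rho b\,(h^\beta+g^\alpha).\tag{17}$$

Theorem A.1 now gives

$$\mathcal R(\widetilde{PD})\lesssim h^{2\beta}+g^{2\alpha}+\frac1N+\frac{e^{-cM}}{(\rho b)^2}.$$

For the stated bandwidths, $h^\beta=\epsilon$ and $N\asymp\epsilon^{-2}$. Also $\epsilon\le b_*^\alpha$, with equality when $b<b_*$, so that $g^\alpha\le\epsilon$.

It remains to bound the last term. Since $N\ge1$ for large $n_0$, $1/\rho\lesssim M$. Since $M\gtrsim N\gtrsim b_*^{-2\alpha}$, the quantity $1/b\le n\rho$ is bounded by a constant times a fixed power of $M$. The last term is therefore $O(1/M)=O(\epsilon^2)$.

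*Lower bound in (a).* Take $X$ uniform on $\mathcal X_1$ and no censoring. Let $\ell_0=\max(b,b_*)$ and $h_0=\epsilon^{1/\beta}$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Consider the hazards

$$\lambda^{(0)}=\frac\rho2,\qquad\lambda^{(1)}(s|z)=\frac\rho2+c\,\rho\epsilon\,\varphi\Big(\frac{s-t}{\ell_0}\Big)\prod_{j=1}^d\varphi\Big(\frac{z_j-x_j}{h_0}\Big).$$

Since $\epsilon\le\ell_0^\alpha$ and $\epsilon=h_0^\beta$, both models belong to $\mathcal P_\rho$ for a small constant $c$. Their PDs differ by an amount of order $\rho b\epsilon$. The Kullback–Leibler divergence between the laws of the two samples is

$$nE\!\int S^{(1)}\Big\{\lambda^{(1)}\log\frac{\lambda^{(1)}}{\lambda^{(0)}}-\lambda^{(1)}+\lambda^{(0)}\Big\}ds\le nE\!\int\frac{(\lambda^{(1)}-\lambda^{(0)})^2}{\lambda^{(0)}}\,ds\lesssim n\rho\,\epsilon^2h_0^d\ell_0=1 .$$

When the divergence is at most $\kappa$, every test errs with probability at least $e^{-\kappa}/4$ under one of the two laws (Tsybakov, 2009, Theorem 2.2). Hence $\mathcal R(\widehat\theta)\gtrsim\epsilon^2$ for every estimator.

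*Part (b).* Keep the same design, take $g=0$, and let $\lambda(s|z)=\rho(1/2+c|z-x|^\beta)$ with a small constant $c$. This model belongs to $\mathcal P_\rho$. It satisfies $\lambda_h(s)-\lambda(s|x)\gtrsim\rho h^\beta$, and so $p-PD\gtrsim\rho b\,h^\beta$.

If $N=n\rho bh^d$ exceeds a large constant, Theorem A.2(a) gives $\Pr(\widetilde{PD}>p+\sigma)\ge1/10$. Then

$$\mathcal R(\widetilde{PD}_{h,0})\gtrsim h^{2\beta}+(n\rho bh^d)^{-1}\ge(n\rho b)^{-2\beta/(2\beta+d)}.$$

Otherwise (15) gives $\mathcal R(\widetilde{PD}_{h,0})\gtrsim1$, which suffices because $n\rho b\ge1$. ∎
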